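# Lifetimes of Parametric Reachable Sets Near Limit Cycles and Invariant Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a controlled embedding system, the shape of a reachable parametope is steered by a free virtual input. We ask how long the best input can keep the parametope small around a stable oscillation, where true reachable sets stay small forever but phase errors never decay. Let the initial set have size $\delta$. Near a stable limit cycle, the optimal lifetime over all sets symmetric about the nominal trajectory is asymptotic to $1/(\nu h\delta)$, for explicit constants $\nu,h$ computed from the phase response curve. Ellipsoids attain it. Without the symmetry, the lifetime is infinite: a feedback using only the Jacobian along the nominal trajectory keeps every facet of a parallelotope in contact with the true reachable set for all time. This does not extend to two or more phases. On a generic analytic invariant torus carrying a linear flow, every embedding whose sets have bounded algebraic degree loses all phase information in time polynomial in $1/\delta$.

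## I. INTRODUCTION

Walking robots, electronic oscillators and biological clocks all operate near stable limit cycles. Verifying a timing specification for such a system requires a bound on its state *at each time*, over many periods. Set propagation gives such bounds, but its errors accumulate through the wrapping effect.

Harapanahalli and Coogan [1] propagate *parametopes*, which are sets $\{x: g(\alpha,x-\mathring x)\le y\}$ attached to a nominal trajectory $\mathring x$. The parameter dynamics $\dot\alpha=U$ are arbitrary, and the offset $y$ compensates. With the adjoint feedback $U=-\alpha Df(\mathring x)$, they follow the Van der Pol oscillator for about one revolution. In [2], they optimize $U$ numerically for norm balls over a similar horizon. Neither work determines how far a choice of $U$ can go.

Houska, Villanueva and Chachuat [3] obtain enclosures that are stable on infinite horizons near asymptotically stable solutions, where contraction absorbs the overapproximation. An autonomous limit cycle is only orbitally stable, and nothing absorbs an error in its phase. Invariant neighborhoods of a whole cycle can be certified [4], [5], but they discard the phase.

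*Contributions:* We define the *lifetime* of a class of embeddings and prove the following, for initial sets of size $\delta$.

| Setting | Sets and control | Lifetime |
|---|---|---|
| Limit cycle | Ellipsoids or generic parallelotopes, adjoint feedback | $O(\log(1/\delta))$ (Proposition 1) |
| Limit cycle | Any sets symmetric about $\mathring x$, best control | $\sim 1/(\nu h\delta)$ (Theorem 1) |
| Generic torus of dimension $\ge2$ | Any sets of bounded degree, any control | $O(\delta^{-\beta})$ (Theorem 2) |
| Limit cycle | Off-center parallelotopes or ellipsoids, new controls | $\infty$ (Theorems 3 and 4) |

The cycle results hold in every dimension, with no nonresonance or diagonalizability assumption. Theorem 1 applies to every control that the optimizer of [2] could return. Theorem 3 uses the same parallelotopes as [1], with one extra term in the feedback.

### A. Notations

Vector inequalities are componentwise, $|\cdot|$ is the Euclidean or induced norm, $\mathbb B_r(x)$ is a closed ball, and $\mathbf 1$ is the all-ones vector. The constant $C$ may change between lines. It never depends on $t$ or $\delta$, and $O(\cdot)$ bounds are uniform in $t\ge0$.

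## II. EXPOSITION: TUBES NEAR A LIMIT CYCLE

### A. Tubes and Lifetimes

Consider $\dot x=f(x)$, with $f:\mathbb R^n\to\mathbb R^n$ smooth and with flow $\phi_t$. Fix a nominal trajectory $\mathring x(t)=\phi_t(\mathring x_0)$ and a compact convex neighborhood $X=-X$ of the origin. Set $X_\delta=\mathring x_0+\delta X$.

**Definition 1.** A *tube* on $[0,L]$ is a family of compact sets with
$$\phi_{t-\tau}(P(\tau))\subseteq P(t),\qquad 0\le\tau\le t\le L.$$
Given a tolerance $r>0$, the *lifetime* of a class of tubes is the supremum of those $L$ for which some tube in the class has $X_\delta\subseteq P(0)$ and $P(t)\subseteq\mathbb B_r(\mathring x(t))$ on $[0,L]$.

Every embedding trajectory certified by [1, Theorem 1] is a tube, since that theorem can be restarted at any time. An upper bound for tubes therefore covers every control and every way of bounding the offset dynamics.

### B. Asymptotic Phase

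Except in Section III-C, $\mathring x_0$ lies in the basin of a nonconstant $T$-periodic solution $\gamma$ with $n-1$ Floquet multipliers in the open unit disc. We use the classical theorem on asymptotic phase [6], [7]. It provides a smooth map $\theta$ from the basin to $\mathbb R/T\mathbb Z$ with $\theta\circ\phi_t=\theta+t$, and a rate $\lambda>0$, such that
$$|\phi_t(x)-\gamma(t+\theta(x))|+|D\phi_t(x)-f(\phi_t(x))D\theta(x)|\le Ce^{-\lambda t}$$
uniformly on compact subsets of the basin.

Normalize $\theta(\mathring x_0)=0$. Let $A(t)=Df(\mathring x(t))$, with transition matrix $\Phi(t,\tau)$, and let $Z(t)=\nabla\theta(\mathring x(t))$ be the phase response. Then
$$\dot Z=-A^\top Z,\qquad Z^\top f(\mathring x)=1,\qquad |\Phi(t,\tau)-f(\mathring x(t))Z(\tau)^\top|\le Ce^{-\lambda(t-\tau)}\tag{1}$$
for $t\ge\tau\ge0$. Since $D\phi_t$ is uniformly bounded near $\mathring x_0$, we also have
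$$|\phi_t(x)-\mathring x(t)|\le C|x-\mathring x_0|\qquad(t\ge0,\ x\text{ near }\mathring x_0).\tag{2}$$
The true reachable sets thus have infinite lifetime for small $\delta$.

### C. The Adjoint Embedding

Under the adjoint feedback, $P(t)=\mathring x(t)+\Phi(t,0)\alpha_0^{-1}Y(t)$. In the examples of [1], $Y(t)$ is a box or a Euclidean ball centered at $0$. The following is a version of the familiar ill-conditioning of the parallelepiped method [8].

**Proposition 1.** *Fix $r$ and an invertible $\alpha_0$. For boxes, assume that no entry of $Z(0)^\top\alpha_0^{-1}$ vanishes. The adjoint embedding has lifetime at most $\frac2\lambda\log\frac1\delta+O(1)$.*

*Proof.* Since $Z(t)^\top\Phi(t,0)=Z(0)^\top$, the tolerance gives $|Z(0)^\top\alpha_0^{-1}z|\le Cr$ for $z\in Y(t)$. Also $0\in Y(t)$. In both cases, $Y(t)$ is therefore uniformly bounded. By (1), $P(t)$ lies within $Ce^{-\lambda t}$ of the tangent line to $\mathring x$ at time $t$.

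For a small fixed $c>0$, we have $\mathring x(c\delta)\in X_\delta$, so $\mathring x(t+c\delta)\in P(t)$. The closed curve $\gamma$ has nonzero curvature at some time $t_*$. For $t=t_*+jT$ with $j$ large, the point $\mathring x(t+c\delta)$ is at distance at least $\delta^2/C$ from the tangent line. Hence $\delta^2\le Ce^{-\lambda t}$ for all such $t\le L$. ∎

## III. GENERAL THEORY: LIMITS ON EVERY CONTROL

Proposition 1 raises two questions: (i) which limitations come from the sets, whatever the control? (ii) when can a control remove the drift entirely? This section answers the first, and Section IV the second.

### A. A Moving Frame

We use the continuous QR factorization and a graded diagonal scaling. Both are classical tools for linear time-varying systems [9], and the first underlies Lohner's method [10].

For an orthogonal matrix $O=[o_1\cdots o_n]$, set $M=O^\top AO$. Let $B$ be upper triangular with $B_{jj}=M_{jj}$ and $B_{ij}=M_{ij}+M_{ji}$ for $i<j$, so that $M-B$ is skew-symmetric. Solve
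$$\dot O=O(M-B),\qquad \dot w_1=B_{11}w_1,\qquad \dot w_j=B_{jj}w_j+1\quad(j\ge2),\tag{3}$$
with $w_1(0)=|f(\mathring x_0)|$, $o_1(0)=f(\mathring x_0)/w_1(0)$ and $w_j(0)=1$ for $j\ge 2$. For $\eta\in(0,1]$, define
$$F=O\operatorname{diag}(w_1,\eta w_2,\dots,\eta^{n-1}w_n).$$
Since $\dot O=AO-OB$, differentiation gives $\dot F=AF-F\Lambda$, where $\Lambda$ is upper triangular with
$$\Lambda_{11}=0,\qquad \Lambda_{jj}=-1/w_j\quad(j\ge2),\qquad \Lambda_{ij}=\eta^{j-i}B_{ij}w_j/w_i\quad(i<j).\tag{4}$$

**Lemma 1.** *The first column of $F$ is $f(\mathring x)$. Every $w_j$ stays between two positive constants independent of $\eta$. In particular, $F$ and $F^{-1}$ are bounded for fixed $\eta$, and with $d_j=1/w_j$,*
$$\Lambda=-\operatorname{diag}(0,d_2,\dots,d_n)+O(\eta).$$

*Proof.* The first column of $\Lambda$ vanishes, so the first column of $F$ solves the variational equation and equals $f(\mathring x)$. Thus $w_1=|f(\mathring x)|$, which is bounded above and away from zero.

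The transition matrix of $B$ is $O(t)^\top\Phi(t,\tau)O(\tau)$. For $j\ge2$ we have $o_j(t)\perp f(\mathring x(t))$, so triangularity and (1) give
$$\exp\int_\tau^tB_{jj}=o_j(t)^\top\Phi(t,\tau)o_j(\tau)\le Ce^{-\lambda(t-\tau)}.$$
Variation of constants bounds $w_j$ above, and $\dot w_j\ge1-Cw_j$ bounds it below. ∎

Fix a small $\eta$. Let $N$ consist of the last $n-1$ rows of $F^{-1}$, and let $R$ be the lower right $(n-1)\times(n-1)$ block of $\Lambda$. For some $c_0>0$,
$$\dot N=RN-NA,\qquad Nf(\mathring x)=0,\qquad u^\top Ru\le-c_0|u|^2.\tag{5}$$
For a displacement $\zeta=x-\mathring x$, set
$$s=Z^\top\zeta,\qquad u=N\zeta,\qquad \rho^2=s^2+|u|^2.$$
The matrix $\left[\begin{smallmatrix}Z^\top\\N\end{smallmatrix}\right]F$ is bounded and unit upper triangular. Hence $\rho$ is uniformly comparable to $|\zeta|$, and $\zeta=sf(\mathring x)+O(|u|)$.

### B. Symmetric Tubes

Call a tube *symmetric* if each $P(t)$ is invariant under $x\mapsto2\mathring x(t)-x$. No convexity or bound on complexity is assumed. Let $L_{\rm sym}(\delta)$ be the lifetime of symmetric tubes, and let $L_{\rm ell}(\delta)$ be that of the ellipsoidal embeddings $\{|\alpha(x-\mathring x)|^2\le y\}$. Define
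$$\kappa_\gamma=\tfrac12D\theta(\gamma)\,D^2f(\gamma)[\dot\gamma,\dot\gamma],\qquad \nu=\frac1T\int_0^T|\kappa_\gamma|\,dt,\qquad h=\max_{\zeta\in X}Z(0)^\top\zeta.$$

**Theorem 1** (Optimal symmetric lifetime). *There is $r_0>0$ such that, for every tolerance $r\in(0,r_0]$,*
$$\lim_{\delta\to0}\delta L_{\rm sym}(\delta)=\lim_{\delta\to0}\delta L_{\rm ell}(\delta)=\frac1{\nu h},$$
*where $1/0=\infty$.*

The function $\kappa_\gamma$ is the phase component of the second-order term left over by the adjoint cancellation in [1]. It has mean zero, because $2\kappa_\gamma=\frac d{dt}(D\theta(\gamma)\ddot\gamma)$. A symmetric set must also carry the reflected dynamics, in which this term has the opposite sign. It therefore accumulates $|\kappa_\gamma|$. Note that $\nu>0$ unless $D\theta(\gamma)\ddot\gamma$ is constant.

*Proof.* Let $\kappa=\frac12Z^\top D^2f(\mathring x)[f(\mathring x),f(\mathring x)]$, so that $\kappa-\kappa_\gamma=O(e^{-\lambda t})$. For a piecewise constant $\sigma(t)\in\{\pm1\}$, consider
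$$\dot\zeta=\sigma\,[f(\mathring x+\sigma\zeta)-f(\mathring x)].\tag{6}$$
For $|\zeta|\le1$, Taylor's theorem with (1) and (5) gives
$$\dot s=\sigma\kappa s^2+O(\rho|u|+\rho^3),\qquad \dot u=Ru+O(\rho^2).\tag{7}$$
Since $L_{\rm ell}\le L_{\rm sym}$, it suffices to bound $L_{\rm sym}$ above and $L_{\rm ell}$ below.

*Upper bound.* Assume $\nu>0$ and $r\le1$. Take $\sigma$ to be $T$-periodic, with finitely many switches per period, and let $\nu'$ be the mean of $\sigma\kappa_\gamma$. We can make $\nu'$ arbitrarily close to $\nu$, and we require $\nu'\ge\nu/2$. Then
$$\int_\tau^t\sigma\kappa\ge\nu'(t-\tau)-C_\sigma.\tag{8}$$
Only constants with this subscript depend on $\sigma$.

Let $P$ be a symmetric tube on $[0,L]$ meeting the conditions of Definition 1. Start (6) at a point of $\delta X$ with $s(0)=h\delta$. Between switches, $\mathring x+\sigma\zeta$ is a true trajectory. By induction over the switches and by symmetry, $\mathring x(t)\pm\zeta(t)\in P(t)$. Thus $|\zeta|\le r$ on $[0,L]$.

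Set $t_1=c_0^{-1}\log(1/\delta)$. We may assume $L>t_1$. By (5) and (7), $\dot\rho\le C\rho^2$, so $\rho\le C\delta$ on $[0,t_1]$ for small $\delta$. Using (7) again,
$$s(t_1)=h\delta(1+o(1)),\qquad |u(t_1)|\le C\delta^2.$$
For a large fixed $m$, the state at time $t_1$ therefore lies in $\Omega=\{s>0,\ |u|\le ms^2\}$.

Choose $r_0$ so that $|\zeta|\le r_0$ implies $m|s|\le1$. In $\Omega$ we then have $\rho^2\le2s^2$ and $|\dot s|\le Cs^2$, with $C$ independent of $m$. So $s$ cannot reach zero. Where $|u|=ms^2$,
$$\tfrac d{dt}(|u|-ms^2)\le(-c_0m+C)s^2<0,$$
provided $m$ was chosen large enough. The state thus remains in $\Omega$ on $[t_1,L]$, and (7) yields
$$\tfrac d{dt}(1/s)\le-\sigma\kappa+C_1s.\tag{9}$$

Decrease $r_0$ so that $C_1s\le\nu/4$. Integrating (9) over $[t,L]$, and using (8) and $1/s(L)>0$, gives
$$1/s(t)\ge\tfrac\nu4(L-t)-C_\sigma.$$
Since $s$ is also bounded, it follows that $\int_{t_1}^Ls\,dt\le C_\sigma\log(2+L)$. Integrating (9) once more, over $[t_1,L]$, gives
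$$\nu'(L-t_1)\le\frac{1+o(1)}{h\delta}+C_\sigma\log(2+L).$$
This estimate is uniform over the tubes, so $\limsup\delta L_{\rm sym}\le1/(\nu'h)$. Since $r_0$ does not depend on $\sigma$, we may let $\nu'\to\nu$.

*Lower bound.* Fix $h'>h$. Multiplying $N$ by a positive constant preserves (5) and (7), so we may assume that $\rho\le h'\delta$ on $X_\delta$ at time $0$. Take $\alpha=\left[\begin{smallmatrix}Z^\top\\N\end{smallmatrix}\right]$, which corresponds to the control
$$U=-\alpha A+\operatorname{diag}(0,R)\,\alpha.$$
Along true trajectories, (7) with $\sigma=1$ and completion of the square give
$$\rho\dot\rho\le|\kappa|\rho^3-c_0|u|^2+C\rho^2|u|+C\rho^4\le|\kappa|\rho^3+C_2\rho^4.$$
Let $\dot b=|\kappa|b^2+C_2b^3$ with $b(0)=h'\delta$. While $b$ is small, $y=b^2$ satisfies the facet inequality of [1], and scalar comparison shows that $\{\rho\le b\}$ is a tube.

Fix $\tau_*<1/(\nu h')$ and set $C_3=2/(1/h'-\nu\tau_*)$. As long as $t\le\tau_*/\delta$ and $b\le C_3\delta$,
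$$\frac\delta{b(t)}\ge\frac1{h'}-\delta\int_0^{\tau_*/\delta}|\kappa|\,dt-C_2C_3\tau_*\delta=\frac2{C_3}-o(1).$$
For small $\delta$, therefore, $b$ never reaches $C_3\delta$ on $[0,\tau_*/\delta]$. Hence $\liminf\delta L_{\rm ell}\ge\tau_*$. Let $\tau_*\to1/(\nu h')$ and then $h'\to h$. ∎

**Example 1** (Van der Pol oscillator). For $\dot x_1=x_2$, $\dot x_2=-x_1+\mu(1-x_1^2)x_2$ with $\mu>0$, evaluation along the cycle gives
$$\kappa_\gamma=-\mu\,Z_2\,x_2\,(x_2^2+2x_1\dot x_2).$$
Each factor is analytic in $t$. The last two are nonzero where the cycle crosses $x_1=0$. If $Z_2\equiv0$, the adjoint equation would force $Z\equiv0$, contradicting (1). Thus $\nu>0$ for every $\mu>0$, and no norm-ball embedding centered on $\mathring x$ outlives time $(1+o(1))/(\nu h\delta)$.

### C. Two or More Phases

Section IV will show that symmetry is the only obstacle near a cycle. On a torus there is an obstacle that no representation of bounded algebraic complexity avoids.

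**Definition 2.** A closed set has *degree at most $d$* if its boundary lies in the zero set of a nonzero polynomial of degree at most $d$.

Parametopes with boundedly many polynomial constraints of bounded degree qualify, as one sees by multiplying the nonzero constraint polynomials. By quantifier elimination, so do zonotopes, constrained, hybrid and polynomial zonotopes, and Taylor models, when their size and degree are bounded. Unions of boundedly many such sets qualify too.

Let $2\le k<n$, $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ and $0\ne\omega\in\mathbb R^k$. Consider the Banach space of maps $\mathbb T^k\to\mathbb R^n$ with a bounded holomorphic extension to a fixed complex strip, under the supremum norm on the strip. Let $\mathcal E$ be its nonempty open subset of injective immersions.

**Theorem 2** (Loss of phase on tori). *For every $K$ in a dense $G_\delta$ subset of $\mathcal E$ and every $d\ge1$, there are $C,\beta>0$ with the following property. Let $f$ be any smooth vector field with $\phi_t(K(\varphi))=K(\varphi+t\omega)$, and let $P$ be a tube on $[0,L]$ whose sets have degree at most $d$. If $K^{-1}(P(0))$ contains a closed ball of radius $\delta\le1/4$ and $L\ge C\delta^{-\beta}$, then $K^{-1}(P(L))$ meets every closed ball of radius $\delta$.*

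The true flow merely translates the initial ball, while the tube becomes $\delta$-dense in the whole torus. Normal attraction, however strong, does not help.

*Proof.* Let $\pi_1,\dots,\pi_J$ be the monomials of degree at most $d$. On $(\mathbb T^k)^J$, define the analytic functions
$$V(\varphi)=\det[\pi_i(K(\varphi_j))]_{i,j},\qquad I(\varphi)=\int_0^1V(\varphi_1+t\omega,\dots,\varphi_J+t\omega)^2\,dt.$$
The determinant vanishes whenever all the $K(\varphi_j)$ lie on the boundary of a set of degree at most $d$.

*Step 1: generically, $I>0$ at every tuple of distinct points.* Fix such a tuple $\varphi^0$ and set $p=kJ+1$. Choose distinct $t_1,\dots,t_p\in[0,1]$ so small that the $pJ$ points $\varphi^0_j+t_l\omega$ are distinct. Choose a finite-dimensional space $E$ of trigonometric polynomial maps that interpolates arbitrary values at these points. The interpolation property persists for $\varphi$ in an open neighborhood $\mathcal O$ of $\varphi^0$. For any $K$, the map
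$$\mathcal O\times E\to((\mathbb R^n)^J)^p,\qquad(\varphi,\tilde K)\mapsto\big((K+\tilde K)(\varphi_j+t_l\omega)\big)_{j,l}$$
is therefore a submersion.

The polynomial $\det[\pi_i(x_j)]$ is not identically zero, since the monomials are linearly independent. The set where it vanishes on all $p$ blocks is thus a finite union of submanifolds of codimension at least $p$. Its preimage has dimension at most $kJ+\dim E-p<\dim E$, so it projects to a null set in $E$. Hence arbitrarily small perturbations of $K$ make $I>0$ throughout $\mathcal O$.

Positivity on a fixed compact neighborhood of $\varphi^0$ inside $\mathcal O$ is then an open and dense condition on $K$. Countably many such neighborhoods cover the distinct tuples. Baire's theorem gives the claim for all $d$ at once.

*Step 2: a lower bound on $I$.* Fix such a $K$. The Łojasiewicz inequality [11] states that the modulus of an analytic function on a compact analytic manifold is at least a positive constant times a power of the distance to its zero set. Here the zero set consists of the tuples with a repeated point. Thus, for some $c,\beta>0$,
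$$I(\varphi)\ge c\,\min_{i\ne j}\operatorname{dist}(\varphi_i,\varphi_j)^{2\beta}.\tag{10}$$

*Step 3: the boundary must keep moving.* The closed sets $S(t)=K^{-1}(P(t))-t\omega$ increase with $t$. Suppose that $L\ge1$, that $S(0)\supseteq\mathbb B_\delta(a)$, and that $S(L)$ misses $\mathbb B_\delta(a+b)$, where $b\in[-\frac12,\frac12]^k$. Since $k\ge2$, there is a unit vector $o\perp b$. Join the two balls by the segments
$$c_j(\vartheta)=a+(j\delta/J)\,o+\vartheta b,\qquad \vartheta\in[0,1],\quad j=1,\dots,J.$$
Points on different segments differ by a vector of length at least $\delta/J$ whose coordinates have modulus at most $3/4$. Their distance on the torus is therefore at least $\delta/J$.

Let $\vartheta_j(t)=\max\{\vartheta:c_j(\vartheta)\in S(t)\}$. This function is nondecreasing and less than $1$. By maximality, $K(c_j(\vartheta_j(t))+t\omega)\in\partial P(t)$ for every $j$, so
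$$V\big((c_j(\vartheta_j(t))+t\omega)_j\big)=0.$$
The total increase of $\sum_j\vartheta_j$ is at most $J$. On some interval $[t_0,t_0+1]\subseteq[0,L]$, it is therefore at most $2J/L$. Set $\varphi_j=c_j(\vartheta_j(t_0))+t_0\omega$. Since $V$ is Lipschitz, $I(\varphi)\le C/L^2$. By (10), $I(\varphi)\ge c(\delta/J)^{2\beta}$. Hence $L\le C\delta^{-\beta}$, and enlarging $C$ proves the theorem. ∎

## IV. EMBEDDINGS WITH INFINITE LIFETIME

We return to a limit cycle. In both constructions below, two true trajectories remain on the boundary of the set, one at each end. The midpoint of the set is allowed to leave $\mathring x$.

### A. The Markov Embedding

We use the parallelotopes of [1, Example 2],
$$P=\{x:\underline y\le\alpha(x-\mathring x)\le\overline y\},$$
turned so that a main diagonal points along the flow. For $\varepsilon>0$, set
$$H=\begin{bmatrix}1&-\varepsilon\mathbf 1^\top\\ \mathbf 1&\mathbf I_{n-1}\end{bmatrix},\qquad \alpha=HF^{-1},\qquad Q=H\Lambda H^{-1}.$$
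The $j$-th column of $\alpha^{-1}H$ has direction $o_j$ and length $\eta^{j-1}w_j$. Formula (4) thus expresses $Q$ as a smooth function of $(\mathring x,\alpha)$. Define the embedding system
$$\dot{\mathring x}=f(\mathring x),\qquad \dot\alpha=U:=-\alpha Df(\mathring x)+Q\alpha,\qquad \dot{\underline y}=G(\underline y),\qquad \dot{\overline y}=G(\overline y),\tag{11}$$
with $\alpha(0)=HF(0)^{-1}$, where
$$G(z)=U\alpha^{-1}z+\alpha\,[f(\mathring x+\alpha^{-1}z)-f(\mathring x)].$$
Evaluating this feedback requires no knowledge of the cycle, its period or its phase function.

**Theorem 3** (Markov embedding). *Fix $\varepsilon$ sufficiently small, and then $\eta$ sufficiently small. If $n=2$, any $\varepsilon>0$ is allowed. There are $C,\delta_0>0$ such that, whenever $\underline y(0)\le0\le\overline y(0)$ have norms at most $\delta\le\delta_0$, the solution of (11) exists for all $t\ge0$ and:*

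*i) $P$ is a tube on $[0,\infty)$;*

*ii) $P(t)\subseteq\mathbb B_{C\delta}(\mathring x(t))$ for all $t\ge0$;*

*iii) $P(t)$ is the smallest parallelotope with normals $\alpha(t)$ that contains $\phi_t(P(0))$.*

*Proof.* From $\dot F=AF-F\Lambda$, the curve $HF^{-1}$ solves the $\alpha$-equation in (11). By Lemma 1, $\alpha$ and $\alpha^{-1}$ are bounded for all time.

We claim that the off-diagonal entries of $Q$ have a positive lower bound. Let $\chi=1/(1+(n-1)\varepsilon)$. If $z=H\xi$, then
$$\xi_j=(z_j-z_1)-\varepsilon\chi\sum_{i\ge2}(z_i-z_1)\qquad(j\ge2).$$
The off-diagonal entries of $Q^0=-H\operatorname{diag}(0,d_2,\dots,d_n)H^{-1}$ are therefore
$$Q^0_{j1}=\chi d_j,\qquad Q^0_{ji}=\varepsilon\chi d_j,\qquad Q^0_{1j}=\varepsilon\Big(d_j-\varepsilon\chi\sum_{l\ge2}d_l\Big),$$
for $i,j\ge2$ with $i\ne j$. By Lemma 1, all are bounded below by a positive constant when $\varepsilon$ is small. For $n=2$ this holds for any $\varepsilon$, since $Q^0_{12}=\varepsilon\chi d_2$. As $Q=Q^0+O(\eta)$, the claim follows. Also $Q\mathbf 1=0$, so $Q$ is the generator of a Markov chain.

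In the coordinate $z=\alpha(x-\mathring x)$, the original system is exactly the time-varying system $\dot z=G(z)$. Its Jacobian is
$$DG(z)=Q+\alpha\,[Df(\mathring x+\alpha^{-1}z)-A]\,\alpha^{-1}=Q+O(|z|).$$
This has nonnegative off-diagonal entries on a ball $|z|<\rho_0$ independent of $t$.

Both $\underline y$ and $\overline y$ represent true trajectories. By (2), they exist forever and have norm at most $C\delta$, which proves ii). For small $\delta_0$, the box $[\underline y,\overline y]$ stays inside $|z|<\rho_0/2$.

By Kamke's theorem [12], ordered solutions remain ordered while they stay in a convex open set on which the Jacobian has nonnegative off-diagonal entries. A solution starting in the box at any time thus stays between $\underline y$ and $\overline y$ until it reaches $|z|=\rho_0$, and so it never reaches that sphere. This proves i).

Finally, the opposite vertices $\underline y(t)$ and $\overline y(t)$ represent points of $\phi_t(P(0))$. Every box containing them contains $[\underline y,\overline y]$, which proves iii). ∎

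**Remark 1** (Connections to the literature). Mazenc and Bernard [13] use time-varying coordinates to make stable linear systems cooperative. Mauroy, Forni and Sepulchre [14] show that a stable limit cycle with diagonalizable monodromy is differentially positive, using a state-dependent cone field built from Koopman eigenfunctions. Theorem 3 draws on both ideas. It produces a single simplicial cone at each time, shared by all nearby states and computed by forward integration. This is what yields an exact enclosure with $2n$ facets.

**Remark 2** (Certification). Where $DG$ has nonnegative off-diagonal entries on the box, the maximum of $G_j$ over the $j$-th upper facet is $G_j(\overline y)$, and similarly for lower facets. So (11) is the tight embedding system of [1] for this $U$. The sign condition holds with a fixed margin, and can be checked along the computation by interval arithmetic without knowing $\delta_0$.

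**Example 2** (Van der Pol oscillator, continued). In the plane, take $\varepsilon=1$ and let $o_2$ be a continuous unit normal to $f=f(\mathring x)$. The frame reduces to one scalar equation, and the two rows of $\alpha$ are explicit:
$$\dot w=(o_2^\top Df(\mathring x)\,o_2)\,w+1,\qquad \alpha_{1,2}=\frac{f^\top}{|f|^2}\mp\frac{o_2^\top}{\eta w}.$$
For every $\mu>0$ and $\mathring x_0\ne0$, and for small $\eta$ and then small $\delta$, these parallelograms follow the oscillator forever with diameter $O(\delta)$.

Products of such tubes follow uncoupled oscillators forever. Theorem 2 thus requires both $k\ge2$ and a genericity assumption.

### B. Ellipsoids from Two Adjoints

Corners are not essential. In linear systems, an ellipsoid can be kept tangent to the reachable set along a solution of the adjoint equation [15]. We use two such tangencies, along two different trajectories of the nonlinear system.

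For small $a>0$, set $p_\pm(t)=\mathring x(t\pm a)$ and $\Delta=p_+-p_-$. Define
$$\ell_\pm=Z(t\pm a)^\top(x-p_\pm),\qquad N_a=N\Big(\mathbf I_n-\frac{\Delta Z^\top}{Z^\top\Delta}\Big),\qquad v=N_a(x-p_+).$$
Since $N_a\Delta=0$, the function $v$ vanishes on the line through $p_+$ and $p_-$.

**Theorem 4** (Off-center ellipsoids). *For all sufficiently small $a$, the sets*
$$P(t)=\{x:q(t,x)\le0\},\qquad q=\ell_+\ell_-+|v|^2,$$
*are ellipsoids and form a tube on $[0,\infty)$. They lie within Hausdorff distance $O(a^2)$ of the centered ellipsoids $\{s^2+|u|^2\le a^2\}$.*

Taking $a$ to be a large multiple of $\delta$ gives infinite lifetime. An $O(\delta^2)$ change in the sets therefore removes the limit in Theorem 1.

*Proof.* The vector $\Delta-2af(\mathring x)$ and its time derivative are $O(a^3)$. Since $Nf(\mathring x)=0$ and $Z^\top f(\mathring x)=1$, the matrix $N_a-N$ and its time derivative are $O(a^2)$.

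In the variables $(\hat s,\hat u)=(s,u)/a$, the affine functions $\ell_\pm/a$ and $v/a$ have coefficients within $O(a)$ of those of $\hat s\mp1$ and $\hat u$. So $q/a^2$ has coefficients within $O(a)$ of those of $\hat s^2+|\hat u|^2-1$. This proves the geometric assertions, and shows that $D_xq\ne0$ where $q=0$.

By Nagumo's theorem [16], it now suffices to show that the derivative $\dot q$ along the flow is nonpositive where $q=0$. At such a point,
$$|\ell_+\ell_-|=|v|^2,\qquad |\ell_\pm|+|v|\le Ca,\qquad |x-p_\pm|\le C(|\ell_\pm|+|v|).\tag{12}$$
The last bound holds because $x\mapsto(\ell_\pm,v)$ vanishes at $p_\pm$ and has a uniformly invertible linear part.

The adjoint equation cancels the first-order term at each end:
$$\dot\ell_\pm=Z(t\pm a)^\top[f(x)-f(p_\pm)-Df(p_\pm)(x-p_\pm)]=O(|x-p_\pm|^2).$$
With (12), this gives
$$\big|\tfrac d{dt}(\ell_+\ell_-)\big|\le C\sum_\pm|\ell_\mp|(\ell_\pm^2+|v|^2)\le Ca|v|^2.$$

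Next let $\psi(t,x)=\dot v-Rv$. It vanishes at $p_\pm$, because $v$ vanishes identically along both trajectories. On $\mathbb B_{Ca}(\mathring x)$, equation (5) gives
$$D_x\psi=\dot N_a+N_aDf(x)-RN_a=O(a),\qquad D_x^2\psi=O(1).$$
Let $\bar x$ be the orthogonal projection of $x$ onto the line through $p_\pm$. The matrix $N_a$ has kernel $\mathbb R\Delta$ and a uniformly bounded right inverse, so $|x-\bar x|\le C|v|$. The error formula for linear interpolation at $p_\pm$, followed by (12), gives
$$|\psi(t,\bar x)|\le C|\bar x-p_+||\bar x-p_-|\le C(|\ell_+|+|v|)(|\ell_-|+|v|)\le Ca|v|.$$
Hence $|\psi(t,x)|\le Ca|v|$ as well. Combining the estimates,
$$\dot q=\tfrac d{dt}(\ell_+\ell_-)+2v^\top(Rv+\psi)\le(Ca-2c_0)|v|^2\le0$$
for small $a$. ∎

Unlike (11), this construction requires the phase response $Z$.

## V. CONCLUSION

The virtual input of an embedding system can eliminate phase drift near every exponentially stable limit cycle, provided the sets may be asymmetric about the nominal trajectory. For symmetric sets, the best lifetime is asymptotic to $1/(\nu h\delta)$, and no shape improves on ellipsoids to leading order. With two or more phases, every representation of bounded degree generically fails in polynomial time.

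These results concern undisturbed systems in continuous time. The upper bounds apply to tubes, so they do not cover methods that store more than the current set. Open problems include the dependence of $\beta$ on the degree in Theorem 2, the tuning of $\varepsilon$ and $\eta$ to admit large initial sets, and a validated numerical implementation of (11).
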